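# Minimax rates of testing for sparse signals in an arbitrary dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian vector of $\mathbb R^N$ with mean $f$ and covariance $\sigma^2I_N$ is observed. We test $f=0$ against the alternative that $f$ is a combination of $k$ out of $n$ given vectors, and ask whether this is hardest when the vectors are orthonormal. For the rate, the answer is yes. For all $k$, $n$ and $N$, the largest squared separation rate over all dictionaries is of order $\sigma^2[k\ln(1+\sqrt n/k)\wedge\sqrt N]$. It is achieved by a penalized likelihood ratio test whose penalty is too small for estimation. For the constant, the answer is no. When $k=n^\gamma$, with any $\gamma\in\,]0,1/2[$, some bases of arbitrarily small coherence make detection impossible strictly above the Ingster–Donoho–Jin boundary, although no dictionary more than doubles that boundary. We also treat $\ell_p$-bodies built on a dictionary, estimation of the signal energy, and adaptation to $k$.

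*Keywords:* adaptive testing; detection boundary; dictionary; least favourable design; minimax separation rate; sparse regression

## 1. Introduction

Suppose that we observe

$$Y_i=f_i+\sigma\varepsilon_i,\qquad i\in I,\tag{1}$$

where $I$ is $\{1,\dots,N\}$ or $\mathbb N^*$, the signal $f\in\ell_2(I)$ is unknown, $\sigma>0$ is known and the $\varepsilon_i$ are independent standard Gaussian variables. We write $P_f$ for the law of $Y$. Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. The minimax rate of testing over a set $\mathcal F\subset\ell_2(I)$ is

$$\rho(\mathcal F)=\inf_{\phi}\ \inf\Big\{\rho>0,\ \sup_{f\in\mathcal F,\ \|f\|\ge\rho}P_f[\phi=0]\le\delta\Big\},$$

where $\phi$ runs over the tests with values in $\{0,1\}$ such that $P_0[\phi=1]\le\alpha$.

For the vectors of $\mathbb R^n$ with at most $k$ non-zero coordinates, Baraud (2002) proved that, up to constants, $\rho^2/\sigma^2$ lies between

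$$k\ln\Big(1+\frac{\sqrt n}{k}\Big)\qquad\text{and}\qquad\Big[k\ln\frac{en}{k}\Big]\wedge\sqrt n .\tag{2}$$

The two bounds are of different natures. The upper one uses only the number and the dimensions of the linear spaces involved, so it remains true when the canonical basis is replaced by any $n$ vectors. The lower one is a computation in an orthonormal basis. Collier *et al.* (2017) closed the gap in favour of the lower bound by thresholding the coordinates, and their argument relies on the independence of these coordinates.

This leaves a question. Is the upper bound in (2) the true rate for some other family of $n$ vectors, or is the orthonormal family the least favourable one? For a general family, the coefficients of $f$ need not be identifiable, and $f$ may be almost orthogonal to each of the vectors that compose it.

Earlier work mostly concerns special families. For an orthonormal basis and $k=n^\gamma$, the exact constant is due to Ingster (1997); see also Donoho and Jin (2004). The same boundary was obtained by Arias-Castro *et al.* (2011) for very weakly correlated designs and by Ingster *et al.* (2010) for random designs with independent entries. Carpentier *et al.* (2019) found the non-asymptotic rate for standard Gaussian designs with $n<N$. Hall and Jin (2010) showed, in a related model, that correlation can make detection easier. Abdalla *et al.* (2026) consider general alternatives, but their matching upper bounds require the signals to be visible in a fixed orthonormal family. The closest result to ours is Theorem 4.2 of Verzelen (2012). It bounds $\rho^2/\sigma^2$ by $C[(k\ln n)\wedge\sqrt N]$ for every design and shows that this is sharp for some designs when $n\ge N^2$, a range in which the gap in (2) plays no role.

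Our answer has two parts. First, the smaller quantity in (2) is an upper bound for every family, up to a constant, and this determines the worst rate for all $(k,n,N)$. Secondly, the orthonormal family is nevertheless not least favourable: throughout the range $0<\gamma<1/2$, other bases have a strictly larger constant. We bound the worst constant on both sides but do not find its value.

The rates are given in Section 2 and the constants in Section 3. Section 4 deals with $\ell_p$-bodies and Section 5 with adaptation. The longer proofs occupy Sections 6 and 7.

We write $x\wedge y$ for the minimum of $x$ and $y$, and $\ln_+$ for the positive part of the logarithm. As in Baraud (2002), we set
$$\eta=2(1-\alpha-\delta),\qquad \mathcal L=\ln(1+\eta^2)<2 .$$
Unless otherwise stated, $C$ and $C'$ depend on $\alpha$ and $\delta$ only, and their values may change.

## 2. Detecting a sparse combination

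### 2.1. The problem and its rate

A *dictionary* is any family $U=(u_1,\dots,u_n)$ of vectors of $\ell_2(I)$. For $m\subset\{1,\dots,n\}$, let $S_m$ be the span of $\{u_j,\ j\in m\}$ and $\Pi_m$ the orthogonal projector onto $S_m$, with $\Pi_\varnothing=0$. For $1\le k\le n$, let

$$\mathcal F_k(U)=\bigcup_{|m|=k}S_m .$$

When $I=\{1,\dots,N\}$, this is sparse linear regression with a fixed $N\times n$ design, the separation being measured in the prediction norm. We set

$$\varrho^2_{k,n,N}=\Big[k\ln\Big(1+\frac{\sqrt n}{k}\Big)\wedge\sqrt N\Big]\sigma^2 .$$

**Theorem 1.** *For all $N\ge1$ and $1\le k\le n$,*

$$\sqrt{\mathcal L/2}\ \varrho^2_{k,n,N}\ \le\ \sup_U\rho^2(\mathcal F_k(U))\ \le\ C\varrho^2_{k,n,N},$$

*where the supremum is over all dictionaries of $n$ vectors of $\mathbb R^N$.*

The theorem follows from Proposition 1 and Corollary 1 below.

### 2.2. Lower bound

For $n\le N$, a bound of the right order is given by Theorem 1 of Baraud (2002). A variant of his computation covers every case.

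**Proposition 1.** *If $0<\rho^2<\sqrt{\mathcal L/2}\,\varrho^2_{k,n,N}$, some dictionary $U$ of $n$ vectors of $\mathbb R^N$ satisfies $\rho(\mathcal F_k(U))\ge\rho$.*

### 2.3. Upper bounds

Choose $K>1$ and non-negative weights $L_1,\dots,L_n$. Set

$$L(m)=\sum_{j\in m}L_j,\qquad \Sigma=\sum_{j=1}^ne^{-L_j},$$

and

$$T(Y)=\max_{m\subset\{1,\dots,n\}}\big\{\|\Pi_mY\|^2-2K\sigma^2L(m)\big\}.\tag{3}$$

Let $t_\alpha$ be the $1-\alpha$ quantile of $T(Y)$ under $P_0$.

**Theorem 2.** *Let $x=\ln(2/(\alpha\delta))$. For every dictionary, the test $\phi_\alpha=\mathbf 1\{T(Y)>t_\alpha\}$ has level $\alpha$, and $P_f[\phi_\alpha=0]\le\delta$ for all $f\in\ell_2(I)$ such that*

$$\|f\|^2\ \ge\ \min_m\big\{\|f-\Pi_mf\|^2+2K^2\sigma^2L(m)\big\}+C_K\big(\sqrt{\Sigma x}+x\big)\sigma^2,\tag{4}$$

*where $C_K=24K^2/(K-1)$.*

The statistic (3) is of a familiar type. It is the value of the model selection criterion of Birgé and Massart (2001), and Laurent and Massart (2000) use such maxima to estimate $\|f\|^2$. The new feature of (4) is the square root of $\Sigma$. A Bonferroni combination of $\chi^2$ tests, as in Baraud (2002) or Baraud *et al.* (2003), with levels proportional to $e^{-L(m)}$, pays the logarithm of the normalizing constant $\prod_j(1+e^{-L_j})$. This is of order $\Sigma$.

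The square root allows a penalty so small that the maximum in (3) may be reached at a large set even when $f=0$. Only the fluctuations of $T$ matter, and we show that a sparse signal translates $T$ by almost its energy, whatever set the noise has selected. A square root of the same origin appears in the work of Wei *et al.* (2019) on convex cones.

**Corollary 1.** *For every dictionary $U$ of $n$ vectors, every $k\le n$ and every $K>1$,*

$$\rho^2(\mathcal F_k(U))\le\Big[2K^2k\ln_+\frac n{k^2}+C_K\big((k\wedge\sqrt n)\sqrt x+x\big)\Big]\sigma^2.\tag{5}$$

*If $I=\{1,\dots,N\}$, then $\rho^2(\mathcal F_k(U))\le C\varrho^2_{k,n,N}$.*

**Proof.** Take $L_j=\ln_+(n/k^2)$ for all $j$. Then $\Sigma=k^2\wedge n$, and (4) gives (5). Next,
$$\ln_+\frac{n}{k^2}\le2\ln\Big(1+\frac{\sqrt n}k\Big),\qquad (k\wedge\sqrt n)\ln2\le k\ln\Big(1+\frac{\sqrt n}k\Big).$$
Hence (5) with $K=2$ is at most $Ck\ln(1+\sqrt n/k)\sigma^2$. The bound $C\sqrt N\sigma^2$ is achieved on the whole of $\mathbb R^N$ by the $\chi^2$ test (Baraud 2002, Proposition 2). □

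The order of magnitude improves on the upper bound in (2) when $k$ is close to $\sqrt n$. For $k$ of order $\sqrt n/\ln n$, it falls from $\sqrt n$ to $\sqrt n\ln\ln n/\ln n$. For smaller $k$ the gain is in the constant, which we study in Section 3.

Since nothing is assumed about $U$, the test can be applied conditionally on a random design $X$ independent of the noise. Suppose that the $N$ rows of $X$ are independent with law $\mathcal N(0,\Gamma)$. Then $\|X\theta\|^2$ is $\theta^{\mathrm T}\Gamma\theta$ times a $\chi^2(N)$ variable. A $k$-sparse $\theta$ is therefore detected as soon as $N\theta^{\mathrm T}\Gamma\theta\ge C\varrho^2_{k,n,N}$, for an arbitrary and unknown $\Gamma$.

The same statistic estimates the energy of the signal.

**Proposition 2.** *Take $K=2$ and $L_j=\ln_+(n/k^2)$, and let $\hat Q=T(Y)-\mathrm E_0[T(Y)]$. For every dictionary $U$ and every $f\in\mathcal F_k(U)$,*

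$$\big(\mathrm E_f[(\hat Q-\|f\|^2)^2]\big)^{1/2}\le2\sigma\|f\|+\Big[4k\ln_+\frac n{k^2}+15(k\wedge\sqrt n)\Big]\sigma^2 .$$

This extends to all dictionaries the upper bound of Collier *et al.* (2017) for an orthonormal basis.

## 3. The orthonormal basis is not least favourable

In this section $k=\lfloor n^\gamma\rfloor$, with $\gamma\in\,]0,1/2[$ fixed and $n\to\infty$. For an orthonormal dictionary, $\rho^2(\mathcal F_k(U))\sim c_0(\gamma)\,\sigma^2k\ln n$, where

$$c_0(\gamma)=\begin{cases}2(1-\sqrt\gamma)^2,&0<\gamma\le1/4,\\ 1-2\gamma,&1/4\le\gamma<1/2\end{cases}$$

(Ingster 1997; Donoho and Jin 2004). This boundary is usually stated for coordinates of equal size, but unequal sizes do not raise it. Indeed, take $\sigma=1$ and $t>0$. A $k$-sparse vector with energy at least $(c_0+2t)k\ln n$ has either one squared coordinate above $3\ln n$, or at least $tk/3$ squared coordinates above $(c_0+t)\ln n$.

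**Theorem 3.** *Let $\gamma\in\,]0,1/2[$.*

(i) *For every $\epsilon\in\,]0,1[$ there is $c>c_0(\gamma)$, depending on $\gamma$ and $\epsilon$ only, with the following property. For all large $n$, there is a basis $U$ of $\mathbb R^n$ made of unit vectors, whose Gram matrix has no eigenvalue below $1-\epsilon$, such that*
$$\rho^2(\mathcal F_k(U))\ge c\,\sigma^2k\ln n .$$

(ii) *With the supremum taken over all dictionaries of $n$ vectors,*
$$\limsup_{n\to\infty}\ \sup_U\frac{\rho^2(\mathcal F_k(U))}{\sigma^2k\ln n}\ \le\ 2(1-2\gamma)\ \le\ 2c_0(\gamma).$$

The condition on the Gram matrix in (i) implies that $|\langle u_i,u_j\rangle|\le\epsilon$ for $i\ne j$. So no fixed bound on the coherence, however small, guarantees that the orthonormal boundary can be reached.

Part (ii) follows from (5) by letting $K$ decrease to 1, together with the identity $2(1-\sqrt\gamma)^2-(1-2\gamma)=(1-2\sqrt\gamma)^2$. A union bound over the supports gives $2(1-\gamma)$ instead, whose ratio to $c_0(\gamma)$ is unbounded as $\gamma\to1/2$.

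Part (i) rests on cancellation. Let $\xi$ and $\xi'$ be independent random signs. Suppose that, at some coordinate, one vector carries $\xi'$ and another carries $\xi-\xi'$. Their sum carries $\xi$. The first vector says nothing about $\xi$, and the second reveals it only half of the time. Part of the energy of a sum can thus be concealed from anyone who examines its terms one at a time. The proof arranges for this to remain true when a bounded number of terms are examined together, and shows that larger groups are too numerous to be of use.

The excess $c-c_0(\gamma)$ that we obtain is small. We do not know the exact constant for the worst dictionary.

## 4. Rates of testing over an $\ell_p$-body

Let $(u_j)_{j\ge1}$ be any sequence in the unit ball of $\ell_2(\mathbb N^*)$. For $s,R>0$ and $p\in\,]0,1]$, let

$$\mathcal E^U_{s,p}(R)=\Big\{\sum_{j\ge1}\theta_ju_j,\ \ \sum_{j\ge1}j^{sp}|\theta_j|^p\le R^p\Big\}.$$

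For an orthonormal sequence, the lower bound of Baraud (2002) comes from signals with $\sqrt D$ non-zero coefficients among the first $D$. This is the regime in which Theorem 2 removes a logarithm.

**Corollary 2.** *Let $s''=s-1/4+1/(2p)$ and $\sigma<R$. Then*

$$\rho^2(\mathcal E^U_{s,p}(R))\le CR^{2/(1+4s'')}\sigma^{8s''/(1+4s'')},$$

*where $C$ depends on $\alpha,\delta,s$ and $p$ only.*

This is the rate of Lepski and Spokoiny (1999). For orthonormal sequences and $\alpha+\delta\le29\%$, it is also a lower bound (Baraud 2002, Corollary 2). These sequences are thus again the worst ones up to a constant.

**Proof.** We use Maurey's lemma (Pisier 1981): for each integer $q\ge1$, a vector $\sum\theta_ju_j$ is within distance $q^{-1/2}\sum|\theta_j|$ of the span of at most $q$ of its terms. As in entropy bounds for convex hulls (Ball and Pajor 1990), we apply it on dyadic blocks.

Let $k=\lceil(R^2/\sigma^2)^{1/(1+4s'')}\rceil$ and $D=k^2$. For $l\ge1$, set
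$$I_l=\{j,\ 2^{l-1}D<j\le2^lD\},\qquad k_l=\lfloor k/l^3\rfloor,\qquad R_l=R(2^{l-1}D)^{-s}.$$
We apply Theorem 2, with $K=2$, to the following finite dictionary. It contains the $u_j$ with $j\le D$, with weight $0$, and the $u_j$ with $j\in I_l$ and $k_l\ge1$, with weight $l$. Then
$$\Sigma\le D\Big(1+\sum_{l\ge1}2^{l-1}e^{-l}\Big)\le3k^2 .$$

Let $f=\sum\theta_ju_j$ belong to the body. On $I_l$ we have $\sum|\theta_j|^p\le R_l^p$. After the $k_l$ largest coefficients of the block are set aside, the others are at most $R_l(k_l+1)^{-1/p}$ in absolute value. Their absolute values therefore sum to at most $R_l(k_l+1)^{1-1/p}$. We approximate this remainder by Maurey's lemma with $q=k_l$, or by $0$ if $k_l=0$. The block is then approximated with at most $2k_l$ vectors and with error at most $\sqrt2R_l(k/l^3)^{1/2-1/p}$.

Let $m$ consist of $\{1,\dots,D\}$ and of all the indices used. Summing over $l$ gives
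$$\|f-\Pi_mf\|\le CRk^{-2s''},\qquad L(m)\le\sum_l2lk_l\le4k .$$
The right-hand side of (4) is thus at most $C(R^2k^{-4s''}+k\sigma^2)$, and the choice of $k$ gives the result. □

## 5. Simultaneous rates of testing

The weights in Corollary 1 depend on $k$. This can be avoided at the cost of a constant.

**Proposition 3.** *For every dictionary $U$ of $n$ vectors of $\mathbb R^N$, there is a level-$\alpha$ test $\phi$ such that $P_f[\phi=0]\le\delta$ whenever, for some $k\le n$, we have $f\in\mathcal F_k(U)$ and $\|f\|^2\ge C\varrho^2_{k,n,N}$.*

**Proof.** For $i\ge0$, let $\phi_i$ be the test of Theorem 2 with $K=2$, constant weights $L_j=i\ln4$ and level $2^{-i-2}\alpha$. Let $\phi$ reject when one of the $\phi_i$ does, or when the $\chi^2$ test of level $\alpha/2$ on $\mathbb R^N$ does. Then $\phi$ has level $\alpha$, and the $\chi^2$ test provides the bound $C\sqrt N\sigma^2$.

Given $k$, let $i$ be the smallest non-negative integer with $n4^{-i}\le k^2$. For $\phi_i$ we have $\sqrt\Sigma\le k\wedge\sqrt n$, and $x$ is replaced by $x+(i+2)\ln2$. Moreover, $i=0$ if $k\ge\sqrt n$, and $i\le1+\log_2(\sqrt n/k)$ otherwise. For $f\in\mathcal F_k(U)$, the right-hand side of (4) is therefore at most
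$$C(k\wedge\sqrt n)(1+i)\sigma^2\le C'k\ln(1+\sqrt n/k)\sigma^2 .\qquad\square$$

## 6. Proof of Proposition 1 and Theorem 3(i)

We take $\sigma=1$ in this section and the next.

### 6.1. Proof of Proposition 1

We may assume that $k\le N$. Indeed, $\mathcal F_k(U)$ increases with $k$. If $k>N$, then $n>N$ and we may take $U$ to contain a basis, so that $\mathcal F_k(U)=\mathbb R^N$. In that case $\rho^2(\mathcal F_k(U))\ge\sqrt{2\mathcal LN}$ by Proposition 1 of Baraud (2002).

Let $q=\lfloor N/k\rfloor\ge N/(2k)$, $M=\lfloor n/k\rfloor\ge n/(2k)$ and $\lambda^2=\rho^2/k$. Draw $v_1,\dots,v_M$ independently and uniformly from $\{\pm q^{-1/2}\}^q$, and set
$$A=M^{-2}\sum_{i,j}\cosh(\lambda^2\langle v_i,v_j\rangle).$$
Then

$$\mathrm E[A]=\frac{\cosh\lambda^2}M+\Big(1-\frac1M\Big)\cosh^q\Big(\frac{\lambda^2}q\Big)\le\exp\Big(\frac{\lambda^4}{2q}+\frac{\cosh\lambda^2-1}M\Big).$$

Fix a realization with $A\le\mathrm E[A]$. Place a copy of $v_1,\dots,v_M$ in each of $k$ orthogonal subspaces of dimension $q$, and add arbitrary vectors to reach a total of $n$.

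Draw $f$ by choosing, independently in each subspace, one of the vectors $\pm\lambda v_i$ uniformly, and adding the results. Then $f\in\mathcal F_k(U)$ and $\|f\|=\rho$. The likelihood ratio $\ell$ of the resulting mixture with respect to $P_0$ satisfies

$$\ln\mathrm E_0[\ell^2]=k\ln A\le\frac{\rho^4}N+\frac{2k^2}n(\cosh\lambda^2-1).$$

The first term is less than $\mathcal L/2$. Since $\mathcal L/2<1$, concavity gives $\lambda^2\le\ln(1+y)$ with $y=\sqrt{\mathcal Ln/2}\,/k$. As $\cosh\ln(1+y)-1\le y^2/2$, the second term is at most $\mathcal L/2$.

Hence $\mathrm E_0[\ell^2]<1+\eta^2$, and the total variation distance between the mixture and $P_0$ is less than $\eta/2=1-\alpha-\delta$. No level-$\alpha$ test can have power $1-\delta$ on the whole support of the prior. □

### 6.2. Proof of Theorem 3(i)

The dictionary will be random, and we shall compare two joint laws of the dictionary and the observation.

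#### 6.2.1. Choice of the constants

Write $c_0=c_0(\gamma)$, and set

$$\theta_0=1\wedge\frac{\sqrt\gamma}{1-\sqrt\gamma},\qquad\psi_j(\theta)=\gamma(1-\theta)+j\theta\Big[\frac{1+\theta}2c_0-(1-2\gamma)\Big].$$

Substitution shows that $\psi_1(\theta_0)=0$ in both ranges of $\gamma$. The bracket is therefore non-positive at $\theta_0$, and at most $-\theta_0c_0/4$ at $\theta_0/2$. With $j_0=\lceil8/(\theta_0^2c_0)\rceil$, it follows that

$$\psi_j(\theta_0)\le0\quad(j\ge1),\qquad\psi_j(\theta_0/2)\le-\tfrac12\quad(j>j_0).\tag{6}$$

For $a>0$, let
$$\omega=\ln\cosh a^2+\ln\frac{\cosh a^2+e^{a^2}}2 .$$
Since $\omega\sim a^2/2$ as $a\to0$ and $\theta_0>0$, we can fix $a\in\,]0,1]$ and $z$ such that
$$\frac{2\omega}{1+\theta_0}<z<a^2 .$$
We then fix an integer $r\ge2$ so large that

$$(r-1)\Big(\frac{1+\theta_0}2z-\omega\Big)>2+j_0\ln(2er^2).\tag{7}$$

For $h>0$ and $0\le j\le r$, define

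$$\Phi_j(\theta)=\psi_j(\theta)+\theta h\Big[2j-1+j^2\ln(2er^2)-j(r-1)\Big(\frac{1+\theta}2z-\omega\Big)\Big].$$

We have $\Phi_0(1)=-h$. For $1\le j\le j_0$, (6) and (7) give $\Phi_j(\theta_0)<0$. For $j_0<j\le r$, (6) gives $\Phi_j(\theta_0/2)<0$ when $h$ is small enough. For such $h$,

$$\min_{0\le\theta\le1}\Phi_j(\theta)<0\qquad\text{for all }j\in\{0,\dots,r\}.\tag{8}$$

We fix $h$ so that (8) holds and, in addition,
$$b=2\gamma+2h<1,\qquad c'=c_0-h(r-1)z>0,\qquad5h(r-1)a^2<\epsilon c' .$$
Since $z<a^2$, the number $c_1=c'+h(r-1)a^2$ exceeds $c_0$. Finally, we fix $\zeta>0$ such that $c=(1-2\zeta)c_1>c_0$.

None of these constants depends on $n$. The quantities that do are

$$d=\lceil h\ln n\rceil,\quad B=\lfloor n^b\rfloor,\quad M=\Big\lfloor\frac n{rB}\Big\rfloor,\quad\mu^2=c'\ln n,\quad\tau=\frac{(1-\zeta)k}{rB}.$$

#### 6.2.2. Construction of one block

A *link* is a triple $(i,i',t)$ with $i\ne i'$ in $\{1,\dots,r\}$ and $1\le t\le d$. A block is the orthogonal sum of $\mathbb R^{r\times M}$ and of one copy of $\mathbb R^{r^2}$ for each link. It contains $rM$ vectors $u_{i,\nu}$, where $i\le r$ is called the type and $\nu\le M$.

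In the link $(i,i',t)$, each vector of type $i$ carries a *mask* and each vector of type $i'$ carries a *correction*. Both are pairs $(q,v)$ with $q\in\{1,\dots,r^2\}$. We have $v\in\{-1,1\}$ for a mask and $v\in\{-2,0,2\}$ for a correction. The vector $u_{i,\nu}$ is defined as follows:

- its coordinate $(i,\nu)$ equals $\mu$;
- in each link where it carries a pair $(q,v)$, its $q$th coordinate equals $av$;
- all its other coordinates vanish.

Let $q$ be uniform and let $\xi,\xi'$ be uniform signs, all three independent. We say that the mask $(q,\xi')$ and the correction $(q,\xi-\xi')$ form a *matched pair*.

We now define laws for the masks, the corrections and the observation $Y$ in the block.

Under $\mathbb Q$, all masks and corrections are independent, with the marginal laws of a matched pair. The vector $Y$ is standard Gaussian and independent of them.

For $\boldsymbol\nu=(\nu_1,\dots,\nu_r)\in\{1,\dots,M\}^r$, the law $\mathbb P_{\boldsymbol\nu}$ differs in two ways. Independently in each link $(i,i',t)$, the mask of $u_{i,\nu_i}$ and the correction of $u_{i',\nu_{i'}}$ form a matched pair. Moreover, $Y=\sum_iu_{i,\nu_i}+\varepsilon$, with independent standard Gaussian noise.

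Under $\mathbb P_{\boldsymbol\nu}$, the signal has exactly one non-zero coordinate in each link, equal to $a\xi$. Thus

$$\Big\|\sum_iu_{i,\nu_i}\Big\|^2=r\mu^2+r(r-1)da^2\ge rc_1\ln n.\tag{9}$$

Let $\mathbb P$ be the average of the $\mathbb P_{\boldsymbol\nu}$. Write $\ell_{\boldsymbol\nu}=d\mathbb P_{\boldsymbol\nu}/d\mathbb Q$ and $\ell=d\mathbb P/d\mathbb Q=M^{-r}\sum_{\boldsymbol\nu}\ell_{\boldsymbol\nu}$.

#### 6.2.3. A bound on the likelihood ratio

**Lemma 1.** *As $n\to\infty$, $B\tau\,\mathrm E_{\mathbb P}[(\tau\ell)\wedge1]\to0$.*

**Proof.** We split $\ell$ according to the overlap with the true index and take a fractional moment of each part. This device comes from random coding (Gallager 1985; Hayashi 2006).

By symmetry we may compute under $\mathbb P_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$. Let $Y^\circ$ be the part of $Y$ that lies in the links. Let $D_{i,\nu}$ consist of $Y_{i,\nu}$ and of the masks and corrections of $u_{i,\nu}$. Then $\ell_{\boldsymbol\nu}$ is a function of $Y^\circ$ and $(D_{i,\nu_i})_{i\le r}$.

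For $J\subset\{1,\dots,r\}$, let $\mathcal G_J$ be the $\sigma$-algebra generated by $Y^\circ$ and $(D_{i,1})_{i\in J}$. Let $\ell_J$ be the density of $\mathbb P_{\mathbf 1}$ with respect to $\mathbb Q$ on $\mathcal G_J$.

Suppose that $\{i,\ \nu_i=1\}=J$. Under $\mathbb P_{\mathbf 1}$, the variables $(D_{i,\nu_i})_{i\notin J}$ are independent of $\mathcal G_J$ and have the same joint law as under $\mathbb Q$. Integrating them out gives $\mathrm E[\ell_{\boldsymbol\nu}\mid\mathcal G_J]=\ell_J$. There are at most $M^{r-|J|}$ such indices $\boldsymbol\nu$.

The function $y\mapsto y\wedge1$ is subadditive and concave on $\mathbb R_+$, and is at most $y^\theta$ for $\theta\in[0,1]$. Hence, for any numbers $\theta_J\in[0,1]$,

$$\mathrm E[(\tau\ell)\wedge1]\le\sum_J\mathrm E\big[(\tau M^{-|J|}\ell_J)\wedge1\big]\le\sum_J(\tau M^{-|J|})^{\theta_J}\,\mathrm E[\ell_J^{\theta_J}].\tag{10}$$

Let $|J|=j$. The variable $\ell_J$ is a product of independent factors, one for each $i\in J$ and one for each link. The factor of $i\in J$ is $\exp(\mu Y_{i,1}-\mu^2/2)$, and its moment of order $\theta$ is $\exp(\theta(1+\theta)\mu^2/2)$.

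For the factor of a link, we bound the moment of order $\theta$ by the mean raised to the power $\theta$. To compute this mean, recall that the likelihood ratio of a Gaussian mixture with random mean $g$ has expectation $\mathrm E[e^{\langle g,g'\rangle}]$ under that mixture, where $g'$ is an independent copy of $g$. We use this conditionally on the masks and corrections that are observed. For the link $(i,i',t)$ there are four cases.

1. If $i,i'\notin J$, neither $q$ nor $\xi$ is known. The mean is $1+(\cosh a^2-1)/r^2\le e^{1/r^2}$.
2. If $i\in J$ and $i'\notin J$, then $q$ is known and $\xi$ is uniform. The mean is $\cosh a^2$.
3. If $i\notin J$ and $i'\in J$, then $q$ is known. With probability $1/2$ the sign $\xi$ is known, and otherwise it is uniform. The mean is $(\cosh a^2+e^{a^2})/2$.
4. If $i,i'\in J$, both $q$ and $\xi$ are known. The density of a matched pair with respect to the product of its marginals is at most $2r^2$. The mean is therefore at most $2r^2e^{a^2}\le2er^2$.

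There are at most $r^2d$ links in the first case, $j(r-1)d$ in each of the next two, and $j^2d$ in the last. Consequently,

$$\ln\mathrm E[\ell_J^\theta]\le\frac{\theta(1+\theta)}2j\mu^2+\theta d\big[1+j(r-1)\omega+j^2\ln(2er^2)\big].$$

The quantities $B\tau$, $\tau$ and $M$ are of orders $n^\gamma$, $n^{\gamma-b}$ and $n^{1-b}$ respectively, and
$$\gamma-b-j(1-b)=-\gamma-j(1-2\gamma)+2(j-1)h .$$
Collecting the exponents and using $c'=c_0-h(r-1)z$, we obtain
$$B\tau(\tau M^{-j})^\theta\,\mathrm E[\ell_J^\theta]=O\big(n^{\Phi_j(\theta)}\big).$$
The sum in (10) has $2^r$ terms, so the lemma follows from (8). □

#### 6.2.4. Conclusion

Take $B$ orthogonal blocks, and consider the laws
$$\mathbf P_0=\mathbb Q^{\otimes B},\qquad\mathbf P_1=\big((1-\tau)\mathbb Q+\tau\mathbb P\big)^{\otimes B}.$$
For $y\ge-1$ we have $(\sqrt{1+y}-1)^2\le y^2\wedge|y|$. Separating the cases $\ell\le1$ and $\ell>1$, we find

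$$\mathrm E_{\mathbb Q}\Big[\big(\sqrt{1+\tau(\ell-1)}-1\big)^2\Big]\le\tau^2+\tau\,\mathrm E_{\mathbb P}[(\tau\ell)\wedge1].$$

The squared Hellinger distance is subadditive over products, and $B\tau^2=O(n^{-2h})$. By Lemma 1, the total variation distance between $\mathbf P_0$ and $\mathbf P_1$ tends to $0$.

Let $U$ be the random dictionary formed by the $rMB\le n$ vectors of all the blocks. It takes finitely many values. Under $\mathbf P_0$, the observation is pure noise and is independent of $U$. Under $\mathbf P_1$, it is $f+\varepsilon$, where $\varepsilon$ is independent of $(U,f)$.

The signal $f$ is a sum of $rB'$ vectors of $U$, where $B'$ is binomial with parameters $B$ and $\tau$. With probability tending to 1, we have $(1-2\zeta)k\le rB'\le k$. On this event, $f\in\mathcal F_k(U)$ and, by (9), $\|f\|^2\ge ck\ln n$.

Suppose that $\rho^2(\mathcal F_k(U))<ck\ln n$ for every value of $U$. For each value, choose a level-$\alpha$ test $\phi_U$ with power at least $1-\delta$ at this separation. Then
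$$\mathbf P_0[\phi_U(Y)=1]\le\alpha,\qquad\mathbf P_1[\phi_U(Y)=1]\ge1-\delta-o(1).$$
Since $\alpha+\delta<1$, this is impossible for large $n$. Some value of $U$ therefore satisfies $\rho^2(\mathcal F_k(U))\ge ck\ln n$.

It remains to check the geometry of this dictionary. Each vector has a coordinate equal to $\mu$ at which all the other vectors vanish. The rest of the vector has squared norm at most $5(r-1)da^2$, which is at most $\epsilon\mu^2$ for large $n$. After normalization, the Gram matrix is thus the sum of a diagonal matrix with entries at least $1/(1+\epsilon)\ge1-\epsilon$ and a non-negative definite matrix.

Normalization does not change $\mathcal F_k(U)$. Discarding the part of $Y$ orthogonal to the span of $U$ cannot decrease the rate. Nor can adding orthonormal vectors in new dimensions to reach a total of $n$, since the argument above is unchanged when pure noise coordinates are appended. We obtain a basis of a Euclidean space of dimension $n$ with the required properties. □

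## 7. Proof of Theorem 2 and Proposition 2

### 7.1. Two preliminary results

The statistic $T$ depends on $Y$ only through its projection onto the span of $U$, so we may regard it as a function on a finite-dimensional space. It is non-negative, even and convex. We set $\kappa=K/(K-1)$.

**Lemma 2.** *For all $m$, all $g\in S_m$ and all $y$,*
$$\big|T(y+g)-T(y)-2\langle g,y\rangle-\|g\|^2\big|\le2KL(m).$$

**Proof.** Let $m'$ achieve the maximum in $T(y)$, and let $m''=m\cup m'$. Since $g\in S_{m''}$ and $S_{m'}\subset S_{m''}$,
$$\|\Pi_{m''}(y+g)\|^2=\|\Pi_{m''}y\|^2+2\langle g,y\rangle+\|g\|^2\ge\|\Pi_{m'}y\|^2+2\langle g,y\rangle+\|g\|^2 .$$
As $L(m'')\le L(m)+L(m')$, this gives
$$T(y+g)\ge T(y)+2\langle g,y\rangle+\|g\|^2-2KL(m).$$
The reverse bound follows on replacing $(y,g)$ by $(y+g,-g)$. □

**Lemma 3.** *Let $\bar T=\mathrm E[T(\varepsilon)]$. The variance of $T(\varepsilon)$ is at most $56\kappa^2\Sigma$. Moreover, for $x>0$ and $\Delta=11\kappa(\sqrt{\Sigma x}+x)$,*
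$$P[T(\varepsilon)\ge\bar T+\Delta]\le e^{-x},\qquad P[T(\varepsilon)\le\bar T-\Delta]\le e^{-x}.$$

**Proof.** Let $\hat m$ achieve the maximum in $T(\varepsilon)$, and let $W=\|\Pi_{\hat m}\varepsilon\|^2$. Since $T\ge0$, we have $L(\hat m)\le W/(2K)$. With $w=1-1/(2\kappa)$, this yields
$$\frac W{4\kappa}\le\frac w2W-L(\hat m).$$
Each $\|\Pi_m\varepsilon\|^2$ is a $\chi^2$ variable with at most $|m|$ degrees of freedom. Therefore

$$\mathrm E\big[e^{W/(4\kappa)}\big]\le\sum_m(1-w)^{-|m|/2}e^{-L(m)}=\prod_{j=1}^n\big(1+\sqrt{2\kappa}\,e^{-L_j}\big)\le e^{\sqrt{2\kappa}\,\Sigma}.\tag{11}$$

The inequality of Maurey and Pisier (Pisier 1986, Theorem 2.2) states that an integrable, locally Lipschitz function $F$ of a standard Gaussian vector satisfies
$$\mathrm E\big[e^{F-\mathrm E[F]}\big]\le\mathrm E\big[e^{\pi^2\|\nabla F\|^2/8}\big].$$
The function $T$ is a maximum of finitely many quadratic functions. Wherever it is differentiable, its gradient at $\varepsilon$ is $2\Pi_{\hat m}\varepsilon$, of squared norm $4W$.

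Let $|t|\le t_0=1/(\pi\sqrt{2\kappa})$, so that $\pi^2t^2/2\le1/(4\kappa)$. Jensen's inequality and (11) give

$$\mathrm E\big[e^{t(T(\varepsilon)-\bar T)}\big]\le\mathrm E\big[e^{\pi^2t^2W/2}\big]\le e^{vt^2/2},\qquad v=4\sqrt2\,\pi^2\kappa^{3/2}\Sigma\le56\kappa^2\Sigma .$$

Letting $t\to0$ bounds the variance by $v$. Now apply Markov's inequality with $|t|=\sqrt{2x/v}\wedge t_0$. On either side, a deviation of at least $\max(\sqrt{2vx},\,2x/t_0)$ has probability at most $e^{-x}$. This maximum does not exceed $\Delta$. □

### 7.2. Proof of Theorem 2

The test has level $\alpha$ by definition. Take $x=\ln(2/(\alpha\delta))$ in Lemma 3. Since $e^{-x}\le\alpha$, we have $t_\alpha\le\bar T+\Delta$.

Let $f$ satisfy (4), let $m$ achieve the minimum there, and set $g=\Pi_mf$. By Pythagoras' theorem and the equality $C_K=24K\kappa$,

$$\frac{\|g\|^2}K\ge2KL(m)+24\kappa(\sqrt{\Sigma x}+x)\ge2KL(m)+2\Delta+2\kappa x.\tag{12}$$

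Apply Lemma 2 with $y=f-g+\varepsilon$. Since $g$ is orthogonal to $f-g$,

$$T(Y)\ge T(f-g+\varepsilon)+2\langle g,\varepsilon\rangle+\|g\|^2-2KL(m).\tag{13}$$

The sublevel sets of $T$ are convex and symmetric. By Anderson's (1955) inequality, translating such a set cannot increase its standard Gaussian measure. Hence
$$P[T(f-g+\varepsilon)\le\bar T-\Delta]\le P[T(\varepsilon)\le\bar T-\Delta]\le e^{-x}\le\delta/2 .$$
In addition, with probability at least $1-\delta/2$,
$$2\langle g,\varepsilon\rangle\ge-2\|g\|\sqrt{2x}\ge-\frac{\|g\|^2}\kappa-2\kappa x .$$
Since $1-1/\kappa=1/K$, (12) and (13) show that, with probability at least $1-\delta$,

$$T(Y)>\bar T-\Delta+\frac{\|g\|^2}K-2\kappa x-2KL(m)\ge\bar T+\Delta\ge t_\alpha .\qquad\square$$

### 7.3. Proof of Proposition 2

Here $K=\kappa=2$ and $\Sigma=k^2\wedge n$. Lemma 2 with $y=\varepsilon$ and $g=f$ gives

$$\big|\hat Q-\|f\|^2\big|\le|T(\varepsilon)-\bar T|+2|\langle f,\varepsilon\rangle|+4k\ln_+\frac n{k^2}.$$

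By Lemma 3, the first term has $L^2$-norm at most $\sqrt{224\,\Sigma}\le15(k\wedge\sqrt n)$. The second has $L^2$-norm $2\|f\|$. The triangle inequality concludes the proof. □

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026) On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Anderson, T.W. (1955) The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, **6**, 170–176.

Arias-Castro, E., Candès, E.J. and Plan, Y. (2011) Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. *Ann. Statist.*, **39**, 2533–2556.

Ball, K. and Pajor, A. (1990) The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*, London Math. Soc. Lecture Note Ser. 158, pp. 25–32. Cambridge: Cambridge University Press.

Baraud, Y. (2002) Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, **8**, 577–606.

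Baraud, Y., Huet, S. and Laurent, B. (2003) Adaptive tests of linear hypotheses by model selection. *Ann. Statist.*, **31**, 225–251.

Birgé, L. and Massart, P. (2001) Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

Carpentier, A., Collier, O., Comminges, L., Tsybakov, A.B. and Wang, Y. (2019) Minimax rate of testing in sparse linear regression. *Autom. Remote Control*, **80**, 1817–1834.

Collier, O., Comminges, L. and Tsybakov, A.B. (2017) Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, **45**, 923–958.

Donoho, D. and Jin, J. (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, **32**, 962–994.

Gallager, R.G. (1985) A perspective on multiaccess channels. *IEEE Trans. Inform. Theory*, **31**, 124–142.

Hall, P. and Jin, J. (2010) Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.*, **38**, 1686–1732.

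Hayashi, M. (2006) General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inform. Theory*, **52**, 1562–1575.

Ingster, Yu.I. (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, **6**, 47–69.

Ingster, Yu.I., Tsybakov, A.B. and Verzelen, N. (2010) Detection boundary in sparse regression. *Electron. J. Stat.*, **4**, 1476–1526.

Laurent, B. and Massart, P. (2000) Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, **28**, 1302–1338.

Lepski, O.V. and Spokoiny, V.G. (1999) Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. *Bernoulli*, **5**, 333–358.

Pisier, G. (1981) Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. Palaiseau: École Polytechnique.

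Pisier, G. (1986) Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, pp. 167–241. Berlin: Springer-Verlag.

Verzelen, N. (2012) Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.*, **6**, 38–90.

Wei, Y., Wainwright, M.J. and Guntuboyina, A. (2019) The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist.*, **47**, 994–1024.
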